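\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sh}{sh}

\title{\textbf{Finite- and infinite-dimensional turnpikes for parabolic optimal control systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the long-time optimal behavior of a parabolic control system is finite-dimensional. The cost is the usual quadratic tracking cost, with a static target of arbitrary size. The state equation is $\dot y+Ay=f(y)+Bu$, where $A$ is positive and self-adjoint with compact resolvent, $B$ is bounded, $Df$ is bounded and Lipschitz, and $A-f$ is strongly monotone.
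Suppose first that the gaps between consecutive eigenvalues of $A$ are bounded, as for the Dirichlet Laplacian on a three-dimensional cube. We construct a single smooth, nonlocal $f$ such that, with $B=I$, the suspension of every subshift of $[0,1]^{\mathbb Z}$ is a measure-turnpike set for a suitable target. For some targets, the smallest integral-turnpike set is an infinite-dimensional torus, and no finite-dimensional Lipschitz controller attains the optimal average cost along a bounded trajectory.
If the gaps are unbounded, every problem of the class, with convex control constraints allowed, has a global exponential turnpike property for the state and the adjoint state around a finite-dimensional Lipschitz manifold. This last conclusion also holds for the cubic heat equation on $(0,\pi)^d$, $d\leq3$.
\end{abstract}

\section{Introduction}

Let us first describe the question informally. Consider, for large $T$, the problem
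$$
\boxed{\ \inf\ \frac12\int_0^T\big(\|y(t)-y_d\|^2+\|u(t)\|^2\big)\,dt,\qquad\text{subject to}\quad \dot y+Ay=f(y)+Bu,\ }
$$
where the state equation is parabolic. The classical turnpike theorems replace it, away from $t=0$ and $t=T$, by one steady state or one periodic orbit. For large targets such a description is not available in general. One may still hope that finitely many parameters describe the optimal regime. Indeed, if the loop is closed by any globally Lipschitz feedback, then parabolic smoothing forces every compact invariant set to have finite dimension. Is the turnpike finite-dimensional as well?

Exponential turnpike theorems for nonlinear parabolic problems were obtained under smallness conditions in \cite{PZ,TZZ}. Arbitrary initial states are allowed in \cite{Pi} for semilinear heat equations and in \cite{TZengZ} for the Burgers equation, when the target is small, and in \cite{EGPZ} when the target is a steady state. For large targets, a local nonlinearity and a control acting everywhere, the averaged optimal value converges to the static one \cite{Pi}. Turnpike properties of the adjoint state near a steady state are studied in \cite{FGHS}. See \cite{TZu} for a survey.

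Tr\'elat and Zhang \cite{TZ} proposed a framework in which the turnpike is an arbitrary closed subset $\mathcal T$ of an infinite-dimensional space. The existence of $\mathcal T$ is one of their assumptions. They point out that hardly any example is known besides points and periodic orbits, and they ask about large targets and about the adjoint state in the presence of constraints. This raises the problem of finding out which sets, and which dynamics on them, actually occur.

We solve this problem for strongly monotone equations, up to a product with a circle rotation, and we decide the question of dimension. The answer depends on the eigenvalues $\lambda_n$ of $A$. If the gaps $\lambda_{n+1}-\lambda_n$ are bounded, there is one equation, with a smooth nonlocal nonlinearity and a control acting everywhere, whose turnpike runs through the suspensions of all subshifts of $[0,1]^{\mathbb Z}$ as the static target varies. These include infinite-dimensional tori and systems of infinite entropy. Up to a product with a rotation and a change of time unit, they include the turnpike dynamics of every other problem of the class. Yet all uncontrolled solutions of this equation decay exponentially to zero. If the gaps are unbounded, then for every target the optimal state and adjoint state are exponentially close to a finite-dimensional manifold.

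Several ideas come from the theory of attractors. The finite-dimensional half adapts the cone conditions for inertial manifolds \cite{FST,MS,Ze} to the forward--backward optimality system; a related reduction for elliptic equations in strips is due to Mielke \cite{Mi}. The device of a time-periodic operator that moves a solution along the spectrum is used by Eden, Kalantarov and Zelik \cite{EKZ}. Mielke and Zelik \cite{MZ} used solutions decaying superexponentially in both directions to obtain infinite-dimensional sets of solutions of elliptic equations in cylinders. Making the orbits of a given vector field minimizing by completing a square goes back to Ma\~n\'e \cite{Ma}. The new point is that a family of this kind can be made \emph{globally optimal}, and unavoidable, for a contracting parabolic system with the standard cost. This is done with a storage function that reverses time on infinitely many modes, combined with the Lagrangian identity behind the strong duality argument of \cite[Section 4]{TZ}.

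Section \ref{setting} contains the setting, the dichotomy theorem and bounds that are uniform in $T$. Section \ref{bounded} treats bounded gaps and Section \ref{unbounded} treats unbounded gaps. Section \ref{conclusion} discusses what remains open.

\section{An abstract setting}\label{setting}

Let $H$ and $U$ be real separable Hilbert spaces, with $\dim H=\infty$. Let $A$ be a self-adjoint operator on $H$ with compact resolvent and eigenvalues $0<\lambda_1\leq\lambda_2\leq\cdots$. We fix an orthonormal eigenbasis, denote by $P_N$ the projection onto its first $N$ vectors, and set $Q_N=I-P_N$. These projections act componentwise on $H\times H$. Let $B\in L(U,H)$, let $F\subset U$ be nonempty, closed and convex, and let $y_d\in H$ and $y_0\in D(A)$. We consider
$$
\boxed{(P_T)\qquad\left\{\begin{array}{l}
\displaystyle C_T^*=\inf C_T(u),\qquad C_T(u)=\int_0^Tf^0(y(t),u(t))\,dt,\\[3mm]
\dot y+Ay=f(y)+Bu,\qquad y(0)=y_0,\qquad u(t)\in F,
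\end{array}\right.}
$$
where $f^0(y,u)=\frac12\|y-y_d\|^2+\frac12\|u\|^2$ and $u\in L^2(0,T;U)$. \textbf{Assumption (H)} consists of the following two conditions.
\begin{itemize}
\item[$(H_1)$.] (Regularity) $f\in C^1(H;H)$, $f(0)=0$, and $Df$ is bounded and Lipschitz.
\item[$(H_2)$.] (Monotonicity) There is $m>0$ such that $\langle Az-Df(y)z,z\rangle\geq m\|z\|^2$ for all $y\in H$ and $z\in D(A)$.
\end{itemize}
States then belong to $L^2(0,T;D(A))\cap H^1(0,T;H)$, and optimal controls exist by the direct method. They need not be unique. Each optimal pair $(y^T,u^T)$ has an adjoint state $p^T$ satisfying
\begin{equation}\label{OS}
-\dot p+Ap-Df(y)^*p=y-y_d,\qquad u=\pi_F(-B^*p),
\end{equation}
and $p(T)=0$, where $\pi_F$ is the projection onto $F$. By $(H_2)$, any two solutions of the state equation satisfy
\begin{equation}\label{contr}
\|y(t)-\tilde y(t)\|\leq e^{-m(t-s)}\|y(s)-\tilde y(s)\|+\|B\|\int_s^te^{-m(t-r)}\|u(r)-\tilde u(r)\|\,dr,\qquad s\leq t.
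\end{equation}

The first definition follows \cite{TZ}.

\begin{definition}
A nonempty closed set $\mathcal T\subset H$ is an \emph{integral-turnpike set} if, for any choice of optimal solutions,
$$\lim_{T\to+\infty}\frac1T\int_0^T\dist(y^T(t),\mathcal T)\,dt=0.$$
It is a \emph{measure-turnpike set} if, for each $\varepsilon>0$, the measure of $\{t\in[0,T]\mid\dist(y^T(t),\mathcal T)>\varepsilon\}$ is bounded independently of $T$ and of the optimal solution.
\end{definition}

A practical benefit of a steady turnpike is that a constant control is almost optimal. The next definition allows for much more general devices, including Lipschitz feedbacks of the whole state.

\begin{definition}
A \emph{finite-dimensional Lipschitz controller} is a system
$$\dot\eta=G_1(\eta,y),\qquad u=G_2(\eta,y),\qquad\eta(0)=\eta_0\in\mathbb R^n,$$
where $G_1:\mathbb R^n\times H\to\mathbb R^n$ and $G_2:\mathbb R^n\times H\to F$ are globally Lipschitz. It is \emph{optimal on average} if the closed-loop trajectory starting at $(\eta_0,y_0)$ is bounded and its control satisfies $C_T(u)=C_T^*+o(T)$.
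\end{definition}

\begin{theorem}\label{main}
For a given operator $A$, the following statements are equivalent. In (b), (c) and (d), ``every problem'' means every choice of $U$, $B$, $F$, $y_d$, $y_0$ as above and of $f$ satisfying (H).
\begin{itemize}
\item[(a).] $\sup_n(\lambda_{n+1}-\lambda_n)=+\infty$.
\item[(b).] For every problem there are $N\in\mathbb N$, $C,\nu>0$ and a Lipschitz map $\Theta:(P_NH)^2\to(Q_NH)^2$ such that all optimal solutions satisfy
\begin{equation}\label{expo}
\big\|Q_N(y^T,p^T)(t)-\Theta\big(P_N(y^T,p^T)(t)\big)\big\|\leq C\big(e^{-\nu t}+e^{-\nu(T-t)}\big),\qquad0\leq t\leq T.
\end{equation}
\item[(c).] Every problem has a compact integral-turnpike set of finite topological dimension.
\item[(d).] Every problem has a finite-dimensional Lipschitz controller that is optimal on average.
\end{itemize}
\end{theorem}

The theorem follows from the more precise Theorems \ref{univ} and \ref{finite}. Its proof is completed at the end of Section \ref{unbounded}.

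\begin{example}\label{lap}
Let $A$ be the Dirichlet Laplacian on $(0,\pi)^d$. Condition (a) holds for $d=1$. It holds for $d=2$ because the sums of two squares have density zero. It fails for $d\geq3$, since by Gauss's theorem every positive integer congruent to $3$ modulo $8$ is a sum of three odd squares.
\end{example}

\begin{example}\label{cubic}
Let $A$ be the Dirichlet Laplacian on $\Omega=(0,\pi)^d$ with $d\leq3$, let $H=L^2(\Omega)$, and let $f(y)=-y^3$. The data $B$, $F$, $y_d$ are arbitrary; for instance, the control may act on a subdomain and obey pointwise bounds. Condition $(H_1)$ fails. However, well-posedness in the same space, the existence of optimal controls, \eqref{OS} with $Df(y)=-3y^2$, and \eqref{contr} are classical, since $f$ is a smooth decreasing Nemytskii map from $H^1_0(\Omega)$ to $L^2(\Omega)$. Here $D(A^{7/8})$ is compactly embedded in $C(\overline\Omega)$.
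\end{example}

We will repeatedly use the following smoothing property. If $y(0)\in D(A)$ and $\dot y+Ay$ is bounded in $H$, then
\begin{equation}\label{smooth}
\|A^{7/8}y(t)\|\leq C,\qquad\|y(t)-y(s)\|^2\leq C|t-s|,
\end{equation}
with $C$ independent of the length of the time interval. The first bound holds because $\|A^{7/8}e^{-tA}\|$ is integrable on $(0,\infty)$. The second follows from $\|z\|^2\leq\|A^{1/2}z\|\,\|A^{-1/2}z\|$.

\begin{lemma}\label{bounds}
Assume (H), or consider Example \ref{cubic}. Let $R_0>0$. Uniformly in $T$ and in $\|Ay_0\|\leq R_0$, optimal controls are bounded in $L^\infty(0,T;U)$, and $y^T$ and $p^T$ satisfy \eqref{smooth}.
\end{lemma}

\begin{proof}
Let $(y,u)$ be optimal and set $M=1+\max_{[0,T]}\|y\|$. Fix $u_0\in F$. Given $0\leq s\leq t\leq T$, replace $u$ by $u_0$ on $(s,t)$, and call $\tilde y$ the new state. Since $(0,0)$ solves the state equation, \eqref{contr} gives
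$$\|\tilde y(r)\|\leq e^{-m(r-s)}\|y(s)\|+C\quad\text{on }[s,t],$$
and
$$\|\tilde y(r)-y(r)\|\leq e^{-m(r-t)}\big(C+\|y(s)\|+\|y(t)\|\big)\quad\text{on }[t,T].$$
Set $b=\|y(t)\|$ if $t<T$, and $b=0$ if $t=T$. Optimality yields
$\int_s^t\|u\|^2\leq C(t-s)+CM(1+\|y(s)\|+b)$. Using \eqref{contr} once more, we get
\begin{equation}\label{surgery}
\max_{[s,t]}\|y\|^2+\int_s^t\|y\|^2\leq C(t-s)+CM\big(1+\|y(s)\|+b\big).
\end{equation}
When $t-s=M$, the right-hand side is at most $CM^2$. Hence every subinterval of length $M$ contains a time at which $\|y\|\leq C\sqrt M$.

Let $\|y\|$ be maximal at $t_*$. Choose such a time $s\in[t_*-M,t_*]$, or $s=0$ if $t_*<M$. Likewise choose such a time $t\in[t_*,t_*+M]$, or $t=T$ if $t_*+M>T$. Then \eqref{surgery} gives $(M-1)^2\leq CM^{3/2}$, so $M\leq C$. Now \eqref{OS} and monotonicity bound $p$, and hence $u$.

In Example \ref{cubic}, the potentials $y^2$ and $3y^2$ are nonnegative, and $\|e^{-tA}\|_{L^2\to L^\infty}$ is integrable on $(0,\infty)$. The comparison principle therefore bounds $y$ and $p$ in $L^\infty(\Omega)$. In both cases $\dot y+Ay$ and $-\dot p+Ap$ are bounded in $H$, and \eqref{smooth} follows.
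\end{proof}

Consider two solutions $(y_i,u_i,p_i)$ of the state equation and \eqref{OS} that obey these bounds. Set $z=y_1-y_2$, $q=p_1-p_2$ and $V(t)=-\int_0^1Df(y_2+sz)\,ds$. Then
\begin{equation}\label{diff}
\dot z+(A+V)z=h_1,\qquad-\dot q+(A+V^*)q=h_2,\qquad\|h_1\|\leq c\|q\|,\quad\|h_2\|\leq c\|z\|,\quad\|V\|\leq c,
\end{equation}
with a uniform constant $c$, and $\langle(A+V)\,\cdot,\cdot\rangle\geq0$. Indeed,
$$h_1=B(u_1-u_2),\qquad h_2=z+(Df(y_1)+V)^*p_1-(Df(y_2)+V)^*p_2.$$
Under $(H_1)$ we have $\|Df(y_i)+V\|\leq C\|z\|$. In Example \ref{cubic} we have $V=y_1^2+y_1y_2+y_2^2$, and $|h_2|\leq c|z|$ holds pointwise.

Finally, let $\mathfrak K$ be the set of all locally uniform limits of $(y^{T_n},p^{T_n})(t_n+\cdot)$, where $t_n\to\infty$, $T_n-t_n\to\infty$, and the initial states satisfy $\|Ay_0\|\leq R_0$. By Lemma \ref{bounds} and the Arzel\`a--Ascoli theorem, $\mathfrak K$ is nonempty, compact and invariant under time translations. Its elements solve the state equation and \eqref{OS} on $\mathbb R$, with the same bounds. By compactness, the values of their state components form a measure-turnpike set. We call the translation flow on $\mathfrak K$ the \emph{turnpike dynamics}.

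\section{Relationship with bounded spectral gaps}\label{bounded}

\subsection{What is a suspended subshift}

Let $\sh$ be the shift on $[0,1]^{\mathbb Z}$, given by $(\sh x)_k=x_{k+1}$. A \emph{subshift} is a nonempty compact set $X\subset[0,1]^{\mathbb Z}$ with $\sh X=X$. It is \emph{minimal} if every forward orbit is dense in $X$. Its \emph{suspension} is
$$\Sigma_X=(X\times\mathbb R)\big/\big((x,t+3)\sim(\sh x,t)\big),$$
with the flow $\varphi_t[x,t']=[x,t'+t]$. The period $3$ is only a matter of convenience. We write $\Sigma$ for the suspension of the whole of $[0,1]^{\mathbb Z}$.

\begin{example}\label{torus}
Let $2\pi,\omega_1,\omega_2,\dots$ be rationally independent. To $\theta\in(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$ associate the sequence
$$x_k=\frac12+\sum_{n\geq1}2^{-n-1}\cos(\theta_n+k\omega_n).$$
The mean value in $k$ of $x_ke^{-ik\omega_n}$ is $2^{-n-2}e^{i\theta_n}$, so this map is injective. By Kronecker's theorem its image $X$ is a minimal subshift. The suspension $\Sigma_X$ is an infinite-dimensional torus with a linear flow.
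\end{example}

\begin{example}
Every homeomorphism of a Cantor set in $[0,1]$ is conjugate to the subshift formed by its orbits. By the Jewett--Krieger theorem \cite{Kr}, every ergodic automorphism of a nonatomic standard probability space, even of infinite entropy, is thus isomorphic to a minimal uniquely ergodic subshift.
\end{example}

Up to a product with a rotation, suspended subshifts are the only possible turnpike dynamics. This needs no condition on the gaps.

\begin{proposition}\label{sampling}
Assume (H), or consider Example \ref{cubic}. There are $\delta>0$ and a subshift $X$ such that the product of the turnpike dynamics with the rotation flow on $\mathbb R/\delta\mathbb Z$ is conjugate to $(\Sigma_X,\varphi_t)$, up to a linear change of time.
\end{proposition}

\begin{proof}
Let $(z,q)$ be the difference of two elements of $\mathfrak K$, and set $M=\sup_{t\in\mathbb R}\max(\|z\|,\|q\|)$. By \eqref{diff}, $\dot z+Az$ and $-\dot q+Aq$ are bounded by $2cM$. Duhamel's formula from $\mp\infty$ bounds $\|Q_Nz\|$ and $\|Q_Nq\|$ by $2cM/\lambda_{N+1}$. If $P_N(z,q)$ vanishes on $\delta\mathbb Z$, then $\|P_Nz\|$ and $\|P_Nq\|$ are bounded by $\delta(\lambda_N+2c)M$. For $N$ large and then $\delta$ small, this forces $M=0$.

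Thus $\gamma\in\mathfrak K$ is determined by $2N$ bounded real numbers at each time of $\delta\mathbb Z$. Send the $i$-th number affinely and injectively into the $i$-th of $2N$ disjoint closed subintervals of $[0,1]$, and write all the resulting numbers in a row. This gives a continuous injection $\mathcal E:\mathfrak K\to[0,1]^{\mathbb Z}$ that turns translation by $\delta$ into $\sh^{2N}$. The sets $\sh^i\mathcal E(\mathfrak K)$, $0\leq i<2N$, are disjoint. Let $X$ be their union. The conjugacy is $(\gamma(t+\cdot),t\bmod\delta)\mapsto[\mathcal E\gamma,6Nt/\delta]$.
\end{proof}

\subsection{A motivating example}\label{motiv}

For the rest of this section the gaps are bounded. We first build a linear periodic equation whose bounded solutions carry an arbitrary sequence $x\in[0,1]^{\mathbb Z}$. Each number $x_k$ rides on a packet that comes down from high frequencies while growing, and then returns to high frequencies while decaying.

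Let $\kappa=6\max\{1,\lambda_1,\sup_n(\lambda_{n+1}-\lambda_n)\}$. Each interval $[\kappa n,\kappa n+\kappa)$, $n\geq0$, contains at least three eigenvalues. We can therefore choose distinct vectors $e_j$, $j\in\mathbb Z$, of the eigenbasis such that
$$Ae_j=\mu_je_j,\qquad\kappa|j|\leq\mu_j<\kappa|j|+\kappa,$$
and leave infinitely many vectors unused. Let $H_+$ and $H_-$ be the closed spans of the $e_j$ with $j\geq0$ and $j<0$, respectively.

Take $\chi\in C_c^\infty(-1,1)$ with $\sum_j\chi(s-j)^2=1$, and a smooth $3$-periodic function $\rho$ with $\rho(s)=s$ on $[-1,1]$. Set $\phi(s)=\sum_j\chi(s-j)e_j$. On $H_+\oplus H_-$ define
\begin{align*}
R(t)e_j&=\kappa\big(j+\rho(t-j)\big)e_j,\\
K(t)\xi&=\sum_{k\in\mathbb Z}\Big(\langle\xi,\phi(t-3k)\rangle\,\phi'(t-3k)-\langle\xi,\phi'(t-3k)\rangle\,\phi(t-3k)\Big).
\end{align*}
The operator $K(t)$ is bounded, skew-adjoint and tridiagonal in the basis $(e_j)$. It is $3$-periodic and smooth in operator norm.

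We have $\|\phi\|=1$ and $\langle\phi,\phi'\rangle=0$. Moreover $\phi(t-3k)$ and $\phi'(t-3k)$ involve only the indices $j$ with $|t-3k-j|<1$, and these sets of indices are disjoint for different $k$. Consequently
\begin{equation}\label{frame}
K(t)\phi(t-3k)=\phi'(t-3k),\qquad R(t)\phi(t-3k)=\kappa(t-3k)\,\phi(t-3k).
\end{equation}
It follows that, for every $x\in[0,1]^{\mathbb Z}$,
\begin{equation}\label{packets}
\xi^x(t)=\sum_{k\in\mathbb Z}x_k\,e^{-\kappa(t-3k)^2/2}\phi(t-3k)\qquad\text{solves}\qquad\dot\xi=\big(K(t)-R(t)\big)\xi.
\end{equation}
The series converges in $D(A)$, uniformly in $x$ and locally uniformly in $t$, and so does its time derivative. Also $\|\xi^x(t)\|^2\leq\sum_ke^{-(t-3k)^2}<2$ and $\xi^x(t+3)=\xi^{\sh x}(t)$. By orthogonality, $t$ and $\xi^x(t)$ determine $x$.

By the choice of the $\mu_j$, there is a bounded diagonal operator $L(t)$, $3$-periodic and smooth in operator norm, such that
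\begin{equation}\label{L}
R(t)=A-L(t)\ \text{ on }H_+,\qquad R(t)=-\big(A-L(t)\big)\ \text{ on }H_-.
\end{equation}
Thus \eqref{packets} is forward parabolic on $H_+$ and backward parabolic on $H_-$. It cannot be a state equation in our class. We will obtain it as the optimal closed loop of such an equation.

\subsection{Bounded gaps imply universality}

\begin{theorem}\label{univ}
Assume that $\sup_n(\lambda_{n+1}-\lambda_n)<\infty$, and take $U=F=H$ and $B=I$. There exists $f\in C^\infty(H;H)$, satisfying (H) and with bounded derivatives of all positive orders, that has the following property. For every subshift $X$ there are a target $y_d\in H$ and a continuous map $(y_X,u_X):\Sigma_X\to D(A)\times H$, with $y_X$ injective, such that:
\begin{itemize}
\item[(i).] For each $s\in\Sigma_X$, the pair $t\mapsto(y_X,u_X)(\varphi_ts)$ solves the state equation.
\item[(ii).] For each $y_0\in D(A)$ and $\varepsilon>0$, the measure of
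$$\big\{t\in[0,T]\ \big|\ \dist\big((y^T(t),u^T(t)),\,(y_X,u_X)(\Sigma_X)\big)>\varepsilon\big\}$$
is bounded independently of $T$ and of the optimal solution, the distance being that of $H\times H$. In particular, $\mathcal T_X=y_X(\Sigma_X)$ is a measure-turnpike set and an integral-turnpike set.
\item[(iii).] If $X$ is minimal then, for each $y_0\in D(A)$, every integral-turnpike set contains $\mathcal T_X$.
\end{itemize}
\end{theorem}

\begin{remark}
The equation does not depend on $X$; only the static target does. Since $p^T=-u^T$, assertion (ii) covers the adjoint state. By (iii), a minimal $X$ gives the smallest turnpike set, so its complexity cannot be avoided by choosing a different set.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{univ}}]
We distribute the unused eigenvectors as follows. Two of them span a plane, identified with $\mathbb C$, which will carry a clock $\zeta$. A third one, with eigenvalue $\mu$, carries a real coordinate $w$. The others, denoted by $(e_n')_{n\geq1}$, span a space $H_a$ which will store $X$. We write
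$$y=(v,w,a)\in H'\oplus\mathbb R\oplus H_a,\qquad v=(\zeta,\xi)\in H'=\mathbb C\oplus(H_+\oplus H_-),\qquad\xi=\xi_++\xi_-.$$

\textbf{Step 1. Reversing time on $H_-$.}
Let $\omega_0=2\pi/3$. Regard $K$ and $L$ as functions of $\zeta=e^{i\omega_0t}$. Extend them to $\mathbb C$ by multiplying their values at $\zeta/|\zeta|$ by a smooth radial function that equals $1$ on the unit circle and vanishes near $0$ and $\infty$. Take $\vartheta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,3]$, and set
$$N_\pm(v)=\tfrac12\vartheta(\|\xi_\pm\|^2)\langle L(\zeta)\xi_\pm,\xi_\pm\rangle,\qquad b_0(v)=\vartheta(\|\xi\|^2)K(\zeta)\xi.$$
These maps are smooth and bounded, together with all their derivatives. Define the Lipschitz map
$$g(v)=(g_\zeta,g_\xi)=\big(i\omega_0\zeta+2\nabla_\zeta N_-,\ \nabla_\xi N_++\nabla_\xi N_-+b_0\big).$$
Fix $\beta$ larger than $\operatorname{Lip}(g)+\lambda_1$, than $\omega_0$, and than the two eigenvalues of $A$ on $\mathbb C$. Let $\Pi$ be the spectral projection of $A|_{H'}$ on $[0,\beta]$. It has finite rank, and $A+\beta\Pi\geq\beta$ on $H'$. The drift and the storage function on $H'$ will be
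\begin{align*}
Y(v)&=-Av+g(v)-\beta\Pi v,\\
S_0(v)&=\tfrac12\langle A\zeta,\zeta\rangle+\|A^{1/2}\xi_-\|^2-2N_-(v)+\tfrac\beta2\|\Pi v\|^2.
\end{align*}
For $v\in D(A)$ put $b_\pm=A\xi_\pm-\nabla_\xi N_\pm\in H_\pm$. Then $g_\xi-A\xi=-b_+-b_-+b_0$, and
\begin{equation}\label{Z}
Z(v):=Y(v)+\nabla S_0(v)=\big(i\omega_0\zeta,\ -b_++b_-+b_0\big).
\end{equation}
Each coordinate of $Z$ and of $\nabla S_0$ in the eigenbasis extends continuously to $H'$.

By Section \ref{motiv}, the formula $\Psi[x,t]=(e^{i\omega_0t},\xi^x(t))$ defines a continuous injection $\Psi:\Sigma\to H'\cap D(A)$. When $\zeta=e^{i\omega_0t}$ and $\|\xi\|^2<3$, we have $b_\pm=(A-L(t))\xi_\pm$. By \eqref{L}, the second component of $Z$ is then $(K(t)-R(t))\xi$. Hence, by \eqref{packets},
\begin{equation}\label{orbit}
\frac d{dt}\Psi(\varphi_ts)=Z\big(\Psi(\varphi_ts)\big),\qquad s\in\Sigma.
\end{equation}

\textbf{Step 2. The Hamiltonian is smooth on $H'$.}
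For $v\in H'\cap D(A)$ let
$$\mathcal H(v)=\langle\nabla S_0,Y\rangle+\tfrac12\|\nabla S_0\|^2=\tfrac12\|Z\|^2-\tfrac12\|Y\|^2.$$
Since $b_+$ and $b_-$ are orthogonal, expanding the squares gives
\begin{equation}\label{ham}
\mathcal H(v)=2\langle b_-,b_0\rangle+\frac{\omega_0^2}2|\zeta|^2-\frac12|g_\zeta-A\zeta|^2+\beta\langle\Pi v,g(v)-A\Pi v\rangle-\frac{\beta^2}2\|\Pi v\|^2.
\end{equation}
Only the first term contains an unbounded operator. Let $A_-$ be equal to $A$ on $H_-$ and to $0$ on $H_+$. As $K$ is skew-adjoint,
$$2\langle b_-,b_0\rangle=\vartheta(\|\xi\|^2)\big\langle[A_-,K(\zeta)]\xi,\xi\big\rangle-2\langle\nabla_\xi N_-,b_0\rangle.$$
Now $K$ is tridiagonal, and consecutive diagonal entries of $A_-$ differ by at most $2\kappa$. So the commutator and all its derivatives in $\zeta$ are bounded operators. Therefore $\mathcal H$ extends to a smooth function on $H'$ whose derivatives of all orders are bounded on bounded sets.

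Moreover, $\mathcal H$ is bounded from above. Indeed, the first term of \eqref{ham} is bounded, $\langle\Pi v,g(v)\rangle\leq C\|\Pi v\|$ because $\langle\zeta,i\omega_0\zeta\rangle=0$, and $|\zeta|\leq\|\Pi v\|$ with $\beta>\omega_0$.

For $r\in\mathbb R$ define
$$\Phi(v,r)=\tfrac12\|v\|^2+\tfrac12r^2-\mathcal H(v)-c_0,$$
where $c_0$ is chosen so that $\Phi\leq-1$ on the compact set $\Psi(\Sigma)\times[-1,1]$. Then $\Phi\to+\infty$ as $\|v\|+|r|\to\infty$.

\textbf{Step 3. The turnpike sets.}
Let $\sigma$ be a large number. Nothing constructed so far depends on it. By the contraction principle in the closed unit ball of $C(\Sigma)$, there is a continuous $r_\sigma:\Sigma\to[-1,1]$ such that
$$r_\sigma(s)=\frac1\sigma\int_0^\infty e^{-\mu t}\,\Phi\big(\Psi(\varphi_{-t}s),r_\sigma(\varphi_{-t}s)\big)\,dt.$$
Along the flow it satisfies
\begin{equation}\label{r}
\dot r_\sigma=-\mu r_\sigma+\sigma^{-1}\Phi(\Psi,r_\sigma).
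\end{equation}

Fix a metric on $[0,1]^{\mathbb Z}$ and a dense sequence $(x^n)$. The subshifts form a compact space for the Hausdorff distance, and
$$\iota(X)=\sum_{n\geq1}2^{-n}\dist(x^n,X)\,A^{-2}e_n'$$
is a continuous injection of this space into $H_a\cap D(A^2)$. Define
$$y_X(s)=\big(\Psi(s),\ \sigma/\mu+r_\sigma(s),\ \iota(X)\big),\qquad s\in\Sigma_X.$$
This map is continuous and injective. The union $\mathcal T^*$ of all the sets $\mathcal T_X$ is compact, being a continuous image of $\{(X,s)\mid s\in\Sigma_X\}$.

There is a smooth function $W:H\to[0,1]$ that vanishes exactly on $\mathcal T^*$, has bounded derivatives of all orders, and satisfies $\|\nabla W\|\leq1$. To construct it, cover $\mathcal T^*$ by finitely many balls of radius $1/n$ centered on $\mathcal T^*$. A finite product of smooth radial functions gives $W_n:H\to[0,1]$ that vanishes on these balls and equals $1$ where $\dist(y,\mathcal T^*)\geq2/n$. Take $W=\sum_n\varepsilon_nW_n$ with $\varepsilon_n>0$ small enough.

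\textbf{Step 4. The nonlinearity.}
Let $\tau$ be the convolution of $\min(\cdot,0)$ with an even mollifier supported in $[-1,1]$. Thus $\tau(t)\leq t$ for all $t$, $\tau(t)=t$ for $t\leq-1$, and $\tau(t)=0$ for $t\geq1$. From now on $\Phi$ stands for $\Phi(v,w-\sigma/\mu)$. Set
\begin{equation}\label{f}
f(v,w,a)=\Big(g(v)-\beta\Pi v,\ \ \sigma^{-1}\tau\big(\Phi-W(y)\big),\ \ 0\Big).
\end{equation}
The middle component vanishes where $\Phi\geq2$, hence whenever $(v,w-\sigma/\mu)$ lies outside a ball that does not depend on $\sigma$. So all its derivatives are bounded, its Lipschitz constant is at most $C/\sigma$ with $C$ independent of $\sigma$, and it vanishes at $y=0$ for large $\sigma$. Also $g(0)=0$. By the choice of $\beta$,
$$\langle Az-Df(y)z,z\rangle\geq(\lambda_1-C/\sigma)\|z\|^2.$$
We fix $\sigma$ so large that (H) holds with $m=\lambda_1/2$.

\textbf{Step 5. The target and the dissipation identity.}
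Given $X$, put
$$\bar y=(0,\sigma/\mu,\iota(X)),\qquad\bar u=A\bar y=(0,\sigma,A\iota(X)),\qquad y_d=\bar y+A\bar u.$$
Expanding $f^0$ around $(\bar y,\bar u)$ gives, for $y\in D(A)$,
$$f^0(y,u)=f^0(\bar y,\bar u)+\tfrac12\|y-\bar y\|^2+\tfrac12\|u-\bar u\|^2+\langle\bar u,u-Ay\rangle.$$
Along any solution of the state equation we have, almost everywhere,
$$\langle\bar u,u-Ay\rangle=\frac d{dt}\langle\bar u,y\rangle-\tau(\Phi-W).$$
Since $\bar u$ is orthogonal to $H'$, the chain rule gives $\frac d{dt}S_0(v)=\langle\nabla S_0,Y+u-\bar u\rangle$. Hence
$$\tfrac12\|u-\bar u\|^2=\tfrac12\|u-\bar u-\nabla S_0\|^2+\frac d{dt}S_0(v)-\mathcal H(v).$$
Set $S(y)=\langle\bar u,y\rangle+S_0(v)$ and $\bar c=f^0(\bar y,\bar u)+c_0$. The last three identities and the definition of $\Phi$ yield
\begin{equation}\label{dissip}
\boxed{\ f^0(y,u)=\bar c+\frac d{dt}S(y)+\frac12\|u-\nabla S(y)\|^2+\alpha_X(y),\ }
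\end{equation}
where
$$\alpha_X(y)=\tfrac12\|a-\iota(X)\|^2+\Phi-\tau(\Phi-W)\ \geq\ \tfrac12\|a-\iota(X)\|^2+W(y).$$
The function $\alpha_X$ is continuous and nonnegative on $H$. It vanishes on $\mathcal T_X$, where $W=0$ and $\Phi\leq-1$. It vanishes nowhere else, because $\iota$ is injective.

Define $u_X=\nabla S\circ y_X$. With the feedback $u=\nabla S(y)$, the state equation on $\mathcal T_X$ reads
$$\dot v=Z(v),\qquad\dot w=-\mu(w-\sigma/\mu)+\sigma^{-1}\Phi,\qquad\dot a=0.$$
Thus (i) follows from \eqref{orbit} and \eqref{r}.

\textbf{Step 6. Proof of (ii).}
Let $T\geq1$. Join $y_0$ to a point of $\mathcal T_X$ along a segment in time $1$, which is possible because $B=I$, and then follow a solution given by (i). By \eqref{dissip}, this costs at most $T\bar c+C$. By Lemma \ref{bounds}, $S$ is uniformly bounded along optimal trajectories. Integrating \eqref{dissip} along them, we obtain
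\begin{equation}\label{budget}
C_T^*=T\bar c+O(1),\qquad\int_0^T\Big(\tfrac12\|u^T-\nabla S(y^T)\|^2+\alpha_X(y^T)\Big)dt\leq C.
\end{equation}
Consider a sequence of values of optimal pairs at which this integrand tends to zero. By Lemma \ref{bounds} and $u^T=-p^T$, a subsequence converges in $H\times H$ to some $(y,u)$. Then $\alpha_X(y)=0$, so $y\in\mathcal T_X$. Comparing coordinates gives $u=\nabla S(y)$. Hence, almost everywhere on the set in (ii), the integrand is bounded below by a positive constant independent of $T$ and of the optimal solution. With \eqref{budget}, this proves (ii).

\textbf{Step 7. Proof of (iii).}
We prove a slightly stronger statement.
\begin{quote}
$(*)$ Let $X$ be minimal and let $\mathcal C\subset H$ be closed. Let $(y_n,u_n)$ solve the state equation on $[0,T_n]$, with $y_n(0)=y_0$, $T_n\to\infty$ and $\sup_n\|u_n\|_{L^\infty}<\infty$. If $C_{T_n}(u_n)=T_n\bar c+o(T_n)$ and $\int_0^{T_n}\dist(y_n,\mathcal C)\,dt=o(T_n)$, then $\mathcal T_X\subset\mathcal C$.
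\end{quote}
By \eqref{contr}, the $y_n$ are uniformly bounded, so they satisfy \eqref{smooth} uniformly. By \eqref{dissip}, the time average of
$$\tfrac12\|u_n-\nabla S(y_n)\|^2+\alpha_X(y_n)+\dist(y_n,\mathcal C)$$
tends to zero. There are therefore subintervals $[t_n,t_n+\ell_n]$, with $\ell_n\to\infty$, on which its integral tends to zero. A subsequence of $y_n(t_n+\cdot)$ converges locally uniformly to a curve $y:[0,\infty)\to\mathcal T_X\cap\mathcal C$.

The function $\dot v_n-Z(v_n)$ is the $H'$-component of $u_n-\nabla S(y_n)$. So the limit satisfies $\dot v=Z(v)$ coordinate by coordinate. In particular $\zeta(t)=e^{i\omega_0(t+t_0)}$ for some $t_0$, and $v(t)=\Psi[x(t),t+t_0]$ for some $x(t)\in X$. Write $s=t+t_0-3k$. Locally in time $\phi(s)$ has finitely many nonzero coordinates, and \eqref{frame} gives
$$\frac d{dt}\langle\xi(t),\phi(s)\rangle=\langle(K-R)\xi,\phi(s)\rangle+\langle\xi,\phi'(s)\rangle=-\kappa s\,\langle\xi(t),\phi(s)\rangle.$$
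Since $\langle\xi(t),\phi(s)\rangle=x_k(t)e^{-\kappa s^2/2}$, each $x_k(t)$ is constant. Thus $y$ is the image under $y_X$ of a forward orbit of $\varphi_t$. By minimality it is dense in $\mathcal T_X$, and $(*)$ follows. Lemma \ref{bounds} and \eqref{budget} show that $(*)$ applies to optimal solutions, which proves (iii).
\end{proof}

\begin{corollary}\label{nofinite}
In Theorem \ref{univ}, let $X$ be the subshift of Example \ref{torus}. For every $y_0\in D(A)$, the smallest integral-turnpike set is an infinite-dimensional torus, and no finite-dimensional Lipschitz controller is optimal on average.
\end{corollary}

\begin{proof}
The first assertion follows from (ii) and (iii). Suppose that some controller is optimal on average. The closed loop is a semilinear parabolic equation on $\mathbb R^n\times H$ with a globally Lipschitz nonlinearity. The $\omega$-limit set $\mathcal O$ of its bounded trajectory is compact, and the time-one map sends $\mathcal O$ onto itself.

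This map is Lipschitz from $\mathbb R^n\times H$ into the compactly embedded space $\mathbb R^n\times D(A^{1/2})$. So the image of any set of diameter $\varepsilon$ is covered by a fixed number of sets of diameter $\varepsilon/2$. Iterating, we see that $\mathcal O$ has finite Hausdorff dimension (this argument is classical, see \cite{Ze}). The same holds for its projection $\mathcal C$ on $H$, and $\dist(y(t),\mathcal C)\to0$. By \eqref{budget} and $(*)$, $\mathcal C$ contains $\mathcal T_X$. This is impossible, since topological dimension is at most Hausdorff dimension.
\end{proof}

\section{Relationship with unbounded spectral gaps}\label{unbounded}

\subsection{A Lipschitz approximation lemma}

Optimal solutions on finite intervals satisfy a cone condition only up to an error, which depends on the distance to the end points. The next lemma turns such a condition into a graph.

\begin{lemma}\label{select}
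Let $H^1$ and $H^2$ be Hilbert spaces. Let $\mathcal G\subset H^1\times H^2\times[0,\infty)$ be a nonempty compact set, any two elements of which satisfy
\begin{equation}\label{almost}
\|b_1-b_2\|\leq2\|a_1-a_2\|+r_1+r_2.
\end{equation}
There is a $6$-Lipschitz map $\Theta:H^1\to H^2$ such that $\|b-\Theta(a)\|\leq11r$ for all $(a,b,r)\in\mathcal G$.
\end{lemma}

\begin{proof}
The function $\varrho(a)=\min_{(a',b',r')\in\mathcal G}(\|a-a'\|+r')$ is $1$-Lipschitz. Call $(a,b,r)\in\mathcal G$ \emph{tight} if $r=\varrho(a)$. Let $\mathcal N$ be a maximal family of tight triples, any two distinct members of which satisfy $r_1+r_2\leq4\|a_1-a_2\|$. On $\mathcal N$, the map $a\mapsto b$ is $6$-Lipschitz. Extend it to $\Theta$ by Kirszbraun's theorem.

Let $(a,b,r)\in\mathcal G$, and let $(a',b',r')$ realize the minimum $\varrho(a)$. This triple is tight, and $\|a-a'\|+r'\leq r$. By maximality, some $(a'',b'',r'')\in\mathcal N$ satisfies
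$$4\|a'-a''\|\leq r'+r''\leq2r'+\|a'-a''\|.$$
Thus $\|a'-a''\|\leq r'$ and $r''\leq2r'$, whence $\|a-a''\|\leq r$ and $r''\leq2r$. Finally,
$\|b-\Theta(a)\|\leq\|b-b''\|+6\|a-a''\|\leq5r+6r$.
\end{proof}

\subsection{Unbounded gaps imply a finite-dimensional exponential turnpike}

\begin{theorem}\label{finite}
Assume (H) and $\sup_n(\lambda_{n+1}-\lambda_n)=\infty$, or consider the cubic heat equation of Example \ref{cubic}. Let $B$, $F$, $y_d$ be arbitrary, and let $R_0,\nu>0$.
\begin{itemize}
\item[(i).] There are $N$, $C$ and a $6$-Lipschitz map $\Theta$ such that \eqref{expo} holds for all $T>0$ and all optimal solutions with $\|Ay_0\|\leq R_0$.
\item[(ii).] There is a finite-dimensional Lipschitz controller, not depending on $y$ and with a bounded trajectory, whose control $u_*$ satisfies $C_T(u_*)\leq C_T^*+C$ for all $T>0$ and $\|Ay_0\|\leq R_0$.
\end{itemize}
\end{theorem}

\begin{remark}
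No smallness, controllability or uniqueness is required. Since $u^T=\pi_F(-B^*p^T)$, the optimal control is also exponentially close to a Lipschitz function of $2N$ coordinates. The graph of $\Theta$ contains all the curves of $\mathfrak K$; we do not claim that it is invariant.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{finite}}]
\textbf{Step 1. A cone condition.}
Let $\mathcal V$ be the set of operators $V(t)$ that occur in \eqref{diff} for two time-translated optimal solutions. We claim that there are arbitrarily large $\gamma_0$, lying in a gap $(\lambda_N,\lambda_{N+1})$, with the following property. Set $J=Q_N-P_N$. For each $V\in\mathcal V$ there is $\gamma\geq\gamma_0$ such that
\begin{equation}\label{cone}
\langle(A+V-\gamma)z,Jz\rangle\geq\tfrac14\|z\|^2,\qquad z\in D(A).
\end{equation}
Replacing $z$ by $Jz$ shows that \eqref{cone} then holds for $V^*$ as well.

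If the gaps are unbounded, take for $\gamma=\gamma_0$ the midpoint of a gap of length at least $2c+1$, and use $J(A-\gamma_0)=|A-\gamma_0|$.

For Example \ref{cubic} we use spatial averaging, which rests on the following result of Mallet-Paret and Sell \cite{MS} (see also \cite{Ze}). Given $k,\ell>0$, there are arbitrarily large $\gamma_0\in\mathbb N+\frac12$ such that any two distinct points of $\{n\in\mathbb Z^3\mid\,||n|^2-\gamma_0|\leq k\}$ are more than $\ell$ apart. The same is then true in $\mathbb Z^d$ for $d\leq3$.

By Lemma \ref{bounds}, $\mathcal V$ is a relatively compact subset of $C(\overline\Omega)$, and $0\leq V\leq c$. Let $\bar V$ be the mean of $V$. By Fej\'er's theorem there is $\ell$ such that the even periodic extension of each $V\in\mathcal V$ is uniformly within $\frac18$ of a trigonometric polynomial with mean $\bar V$ and frequencies $|n|\leq\ell$. Choose $\gamma_0$ as above, with $k=8c^2+c+1$.

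Write $z=z_0+z_1$, where $z_0$ is the spectral component of $z$ in $[\gamma_0-k,\gamma_0+k]$. The odd periodic extensions of $z_0$ and $Jz_0$ have their frequencies in the above set of lattice points. Hence $|\langle(V-\bar V)z_0,Jz_0\rangle|\leq\frac18\|z_0\|^2$. With $\gamma=\gamma_0+\bar V$, the left-hand side of \eqref{cone} is at least
$$\tfrac12\|z_0\|^2+k\|z_1\|^2-\tfrac18\|z_0\|^2-2c\|z_0\|\|z_1\|-c\|z_1\|^2\geq\tfrac14\|z\|^2.$$
This proves the claim. We fix such a $\gamma_0\geq\max(\nu,5c^2)$.

\textbf{Step 2. Proof of (i).}
Take two optimal solutions, with horizons $T_1,T_2$, and two times $t_i\in[0,T_i]$. Translate both times to $0$ and let $(z,q)$ be the difference, as in \eqref{diff}. On the common interval of definition set
$$E_+=\langle Jz,z\rangle-\tfrac12\|q\|^2,\qquad E_-=\langle Jq,q\rangle-\tfrac12\|z\|^2.$$
By \eqref{diff}, \eqref{cone} and $\langle(A+V^*)q,q\rangle\geq0$, we have almost everywhere
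\begin{align*}
\tfrac12\dot E_+&\leq-\gamma\langle Jz,z\rangle-\tfrac14\|z\|^2+\tfrac32c\|z\|\|q\|\\
&=-\gamma E_+-\tfrac\gamma2\|q\|^2-\tfrac14\|z\|^2+\tfrac32c\|z\|\|q\|\ \leq\ -\gamma E_+.
\end{align*}
So the positive part of $E_+$ decays at least at the rate $2\nu$. Reversing time and exchanging $z$ and $q$, we see that the positive part of $E_-$ decays backward at the same rate. Both are bounded by Lemma \ref{bounds}. Therefore
$$\tfrac12\|Q_N(z,q)(0)\|^2-\tfrac32\|P_N(z,q)(0)\|^2=E_+(0)+E_-(0)\leq Ce^{-2\nu\min_it_i}+Ce^{-2\nu\min_i(T_i-t_i)}.$$
This says that, for a suitable constant $C'$, the triples
$$\Big(P_N(y^T,p^T)(t),\ Q_N(y^T,p^T)(t),\ C'\big(e^{-\nu t}+e^{-\nu(T-t)}\big)\Big)$$
satisfy \eqref{almost}. Their closure is compact by Lemma \ref{bounds}, and Lemma \ref{select} gives (i).

\textbf{Step 3. Proof of (ii).}
Take $(y_*,p_*)\in\mathfrak K$, the limit of $(y^{T_n},p^{T_n})(t_n+\cdot)$. Set $u_*=\pi_F(-B^*p_*)$ and $\eta=P_N(y_*,p_*)$. By (i), $(y_*,p_*)=\eta+\Theta(\eta)$, so $u_*=G_2(\eta)$ with $G_2$ Lipschitz and $F$-valued. Applying $P_N$ to \eqref{diff}, for two translates of $(y_*,p_*)$, gives $\|\dot\eta(t)-\dot\eta(s)\|\leq C\|\eta(t)-\eta(s)\|$. By Kirszbraun's theorem, $\dot\eta=G_1(\eta)$ for a Lipschitz vector field $G_1$ on $\mathbb R^{2N}$.

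Fix $T$ and $y_0$, and let $(y^T,u^T)$ be optimal. For large $n$, replace $u^{T_n}$ on $(t_n,t_n+T)$ by $u^T(\cdot-t_n)$. By \eqref{contr}, the new state is within $Ce^{-m(t-t_n)}$ of $y^T(t-t_n)$ on this interval, and within $Ce^{-m(t-t_n-T)}$ of $y^{T_n}(t)$ afterwards. By optimality, the cost of $(y^{T_n},u^{T_n})$ on $(t_n,t_n+T)$ is at most $C_T^*+C$. Passing to the limit, we get $\int_0^Tf^0(y_*,u_*)\,dt\leq C_T^*+C$. The state that starts at $y_0$ with the control $u_*$ is within $Ce^{-mt}$ of $y_*(t)$, and (ii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Theorem \ref{finite}, (a) implies (b) and (d). If (b) holds, take the state component of the graph of $\Theta$ over a closed ball containing all the values $P_N(y^T,p^T)(t)$. This is a compact integral-turnpike set. As a Lipschitz image of a ball in $\mathbb R^{2N}$, it has dimension at most $2N$. So (b) implies (c). If (a) fails, then (c) and (d) fail by Corollary \ref{nofinite}.
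\end{proof}

\section{Conclusions and further comments}\label{conclusion}

For tracking problems satisfying (H), we have obtained the equivalences
\begin{quote}
unbounded spectral gaps $\Leftrightarrow$ a finite-dimensional turnpike always exists $\Leftrightarrow$ a finite-dimensional Lipschitz controller always suffices.
\end{quote}
When the gaps are bounded, Proposition \ref{sampling} and Theorem \ref{univ} show that a single equation reproduces the turnpike dynamics of all these problems, up to a product with a rotation and a change of time unit.

\paragraph{The adjoint state as a function of the state.}
For Tonelli Lagrangians on compact manifolds, Mather's graph theorem \cite{Mat} says that the momentum is a Lipschitz function of the position on the support of minimizing measures. In Theorem \ref{univ}, the adjoint state $-\nabla S(y)$ is a continuous function of $y\in\mathcal T_X$. For Example \ref{torus} it is not Lipschitz in the norm of $H$. Otherwise it would extend to a Lipschitz feedback, which would be optimal on average from any $y_0\in\mathcal T_X$, contradicting Corollary \ref{nofinite}. Thus smooth data, a strictly convex cost and full actuation do not give the Lipschitz graph property in this norm.

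\paragraph{Local versus nonlocal nonlinearities.}
The map \eqref{f} is nonlocal, and Theorem \ref{univ} makes no claim about pointwise nonlinearities. The distinction matters. On the three-dimensional cube, Theorem \ref{univ} produces infinite-dimensional turnpikes, whereas Theorem \ref{finite} excludes them for $f(y)=-y^3$. We do not know whether the cubic heat equation with a localized control has a finite-dimensional turnpike on every smooth bounded domain of $\mathbb R^2$ or $\mathbb R^3$.

\paragraph{Typical targets and localized controls.}
The targets of Theorem \ref{univ} form a compact subset of $H$, and the construction relies on exact cancellations. We do not know whether an infinite-dimensional turnpike can persist for an open set of targets. We also do not know whether Theorem \ref{univ} remains true when the control acts only on a subdomain.

\end{document}
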